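# A Duality-Free Proof of the Smoothing Bound for Multi-class Log-supermodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy smoothing makes relaxed MAP inference faster at the price of an approximation error. For $N$ variables, $L$ labels and smoothing strength $\epsilon$, the main theorem of Zhang (2015) states that this error is at most $\epsilon N\log L$, and that some submodular energy has error exactly $\frac12\epsilon N\log L$. The accompanying argument uses Fenchel duality and reaches only $\frac12\epsilon N\log(L-1)$. In this paper, we show that the possible errors form exactly the interval $[0,\epsilon Nc]$, where $ce^{c+1}=L-1$. The proof takes under a page and uses only convexity, continuity and $\log x\le x-1$.

This gives the upper bound with its optimal constant, the value $\frac12\epsilon N\log(L-1)$ for all $L\ge2$, and the stated value $\frac12\epsilon N\log L$ for all $L\ge17$. For $2\le L\le16$, it shows that the second statement of the theorem is false as printed.

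## 1 Introduction

MAP inference in a multi-class log-supermodular model minimizes a submodular energy over assignments of $L$ labels to $N$ variables. Zhang (2015) relaxes this problem through the Lovász extension and smooths the relaxation with an entropy term of strength $\epsilon$. Theorem 1 of that thesis makes two statements about the resulting loss $E(F)$ in the relaxed objective, for all $\epsilon$, $N$ and $L$:

- **(U)** Every submodular $F$ has $E(F)\le\epsilon N\log L$.
- **(T)** Some submodular $F$ has $E(F)=\frac12\epsilon N\log L$.

In place of (T), its Appendix A.3 proves a different statement:

- **(T′)** Some submodular $F$ has $E(F)=\frac12\epsilon N\log(L-1)$.

The model also appears in (Zhang et al., 2015). Our comments on statements and proofs refer only to the thesis.

Three lines of earlier work are relevant. The first obtains (U) by comparing the smoothed objective at the two optima. This one-line argument is classical; see (Weed, 2018)[Prop. 1] and the references there. The second obtains lower bounds from linear costs that favor a single label. Zhang (2015) solves such an example through a primal-dual correspondence, Claim 6 of the thesis, which requires two convex conjugates, strong Fenchel duality and its optimality conditions. Weed (2018)[§3] studies the same family through the Gibbs distribution and obtains bounds that are tight up to constant factors. The third concerns extreme values of softmax averages. These lead to the Lambert $W$ function in logit pricing (Li & Huh, 2011), and to our constant $c$ in the analysis of self-attention (Kim et al., 2021).

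In this paper, we derive both directions from one quantity attached to a probability vector $\boldsymbol p$, namely $H(\boldsymbol p)+\log\max_jp_j$. For the examples, we choose the smoothed optimum first and read off the energy from it. For the upper bound, we move a short distance from the smoothed optimum towards the unsmoothed one. Neither step needs a dual problem, a multiplier or a subgradient.

The tools are standard. Claim 1 is the Gibbs variational principle, Lemma 1 is an entropy form of the softmax maximization just mentioned, and perturbation along a segment is the usual route to first-order optimality. We do not shorten the classical line proving (U). The simplification concerns the attainment statement, which is where the thesis uses duality. To our knowledge, the exact range for general submodular energies and the correction of (T) have not been recorded before.

**Contributions.**

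- A proof of (T′) in a few lines, with Gibbs' inequality replacing the duality argument.
- A short, self-contained determination of all possible errors, which sharpens (U).
- A proof of (T) whenever it is true, and a disproof for $2\le L\le16$.

## 2 Preliminaries: submodularity and entropy

Let $V$ be a finite set. A function $F\colon2^V\to\mathbb R$, normalized as usual by $F(\emptyset)=0$, is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. For $\boldsymbol s\in\mathbb R^V$, write $s(A)=\sum_{a\in A}s_a$. The base polytope and the Lovász extension of $F$ are

$$B(F)=\{\boldsymbol s: s(V)=F(V),\ s(A)\le F(A)\ \forall A\subseteq V\},\qquad f(\boldsymbol w)=\max_{\boldsymbol s\in B(F)}\langle\boldsymbol s,\boldsymbol w\rangle .$$

We need two properties. First, $f$ is convex and continuous, being a maximum of finitely many linear functions. Second, a modular function $F(A)=s(A)$ is submodular and has $f(\boldsymbol w)=\langle\boldsymbol s,\boldsymbol w\rangle$. Indeed, a point of its base polytope is coordinatewise at most $\boldsymbol s$ and has the same sum, so it equals $\boldsymbol s$.

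Let $\Delta$ be the probability simplex in $\mathbb R^L$. The entropy of $\boldsymbol p\in\Delta$ is $H(\boldsymbol p)=-\sum_jp_j\log p_j$, with natural logarithms and $0\log0=0$. If $\boldsymbol q\in\Delta$ is positive wherever $\boldsymbol p$ is, Gibbs' inequality states that

$$H(\boldsymbol p)\le-\sum_jp_j\log q_j,\qquad\text{with equality if and only if }\boldsymbol p=\boldsymbol q. \tag{2.1}$$

It follows by summing $p_j\log(q_j/p_j)\le q_j-p_j$ over the support of $\boldsymbol p$. Each of these inequalities is strict unless $q_j=p_j$.

## 3 Smoothed MAP inference

### 3.1 Formulation

Take $V=\{1,\dots,N\}\times\{1,\dots,L\}$ with $N\ge1$, and write $\boldsymbol w=(\boldsymbol w_1,\dots,\boldsymbol w_N)$. For $\epsilon\ge0$, let $\boldsymbol w^\star(\epsilon)$ be any optimum of

$$\min_{\boldsymbol w\in\Delta^N}\ f(\boldsymbol w)-\epsilon\sum_{i=1}^NH(\boldsymbol w_i). \tag{3.1}$$

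An optimum exists by compactness. For a fixed $\epsilon>0$, the approximation error is

$$E(F)=f(\boldsymbol w^\star(\epsilon))-f(\boldsymbol w^\star(0))\ge0 .$$

When $L=1$, the feasible set is a single point and both (U) and (T) are trivial. We assume $L\ge2$ from now on.

### 3.2 Examples

Any positive probability vector can be made the smoothed optimum, and Claim 1 gives the resulting error.

**Claim 1.** *Let $\boldsymbol q\in\Delta$ have positive entries, and let $F$ be the modular function with weights $s_{i,j}=-\epsilon\log q_j$. Then*

$$E(F)=\epsilon N\Big(H(\boldsymbol q)+\log\max_jq_j\Big). \tag{3.2}$$

*Proof.* The objective in Equation (3.1) is $\epsilon\sum_i\big(-\sum_jw_{i,j}\log q_j-H(\boldsymbol w_i)\big)$. By Equation (2.1), its only minimizer has $\boldsymbol w_i=\boldsymbol q$ for all $i$, and there $f=\epsilon NH(\boldsymbol q)$. The linear function $f$ is minimized by giving each variable a cheapest label, so its minimum is $-\epsilon N\log\max_jq_j$. □

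Taking $\boldsymbol q=\big(\frac12,\frac1{2L-2},\dots,\frac1{2L-2}\big)$ gives $E(F)=\frac12\epsilon N\log(L-1)$, which is (T′). Up to a common shift of the weights, this is Zhang's example. Statement (U) is the classical comparison of the two optima in Equation (3.1), combined with $0\le H\le\log L$:

$$E(F)\le\epsilon\sum_i\big(H(\boldsymbol w_i^\star(\epsilon))-H(\boldsymbol w_i^\star(0))\big)\le\epsilon N\log L .$$

This already recovers everything that the original proof establishes.

### 3.3 Accuracy of smoothing

To settle (T), we determine all possible errors. The function $x\mapsto xe^{x+1}$ increases strictly from $0$ to $\infty$ on $[0,\infty)$, so there is a unique $c>0$ with

$$ce^{c+1}=L-1. \tag{3.3}$$

In terms of the Lambert function, $c=W((L-1)/e)$. We state the range in Theorem 1, whose proof is in Appendix A.1, and deduce the original statements in Claim 2.

**Theorem 1.** *For all $\epsilon>0$, $N\ge1$ and $L\ge2$, every submodular $F$ satisfies $E(F)\le\epsilon Nc$. Every number in $[0,\epsilon Nc]$ is the error of a modular function.*

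**Claim 2.** *For all $\epsilon>0$, $N\ge1$ and $L\ge2$, statement (U) holds with strict inequality, and statement (T) holds if and only if $L\ge17$.*

*Proof.* For $x\ge0$, we have $x\le c$ if and only if $xe^{x+1}\le L-1$. At $x=\log L$, the left side is $eL\log L>L$. Hence $c<\log L$, which gives the first assertion.

Now put $x=\frac12\log L$. By Theorem 1, (T) is equivalent to $xe^{x+1}\le e^{2x}-1$, that is, to

$$e\,x\le e^x-e^{-x}. \tag{3.4}$$

The ratio $(e^x-e^{-x})/x=2\sum_{k\ge0}x^{2k}/(2k+1)!$ increases for $x>0$, so two checks suffice.

- For $L=16$, Equation (3.4) fails, since $e\,x>2.71\cdot1.386>3.75=e^x-e^{-x}$.
- For $L=17$, it holds, since $e\,x<2.72\cdot1.42<3.87<16/\sqrt{17}=e^x-e^{-x}$. □

As a concrete example, with two labels the largest possible error is about $0.278\,\epsilon N$, whereas (T) asks for about $0.347\,\epsilon N$.

## 4 Conclusion

The error of entropy smoothing is governed by $H(\boldsymbol p)+\log\max_jp_j$, whose maximum over the simplex is $c$. This gives a duality-free proof of Zhang's theorem in every case where it holds, and identifies the cases where its second statement fails. The upper bound uses only convexity of $f$, so interactions of any order cannot make the worst-case error larger than it is for unary terms.

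**Future work.** Our extremal examples have no interactions. It would be useful to know how much smaller the error is for specific families, such as Potts models with a prescribed coupling strength and noisy unary terms.

## A Appendix

### A.1 Proof of Theorem 1

We begin by maximizing the quantity in Equation (3.2).

**Lemma 1.** *If $\boldsymbol p\in\Delta$ and $p_k>0$, then $H(\boldsymbol p)+\log p_k\le c$. Equality holds when $p_j=e^{-c-1}p_k$ for all $j\ne k$.*

*Proof.* Applying $\log y\le y-1$ to $y=xe^{-c-1}$ gives $\log x\le c+xe^{-c-1}$, with equality at $x=e^{c+1}$. Therefore

$$H(\boldsymbol p)+\log p_k=\sum_{j\ne k,\ p_j>0}p_j\log\frac{p_k}{p_j}\le c(1-p_k)+(L-1)e^{-c-1}p_k=c,$$

where the last step is Equation (3.3). If $p_k/p_j=e^{c+1}$ for all $j\neq k$, the inequality is an equality. □

**Theorem 1.** *For all $\epsilon>0$, $N\ge1$ and $L\ge2$, every submodular $F$ satisfies $E(F)\le\epsilon Nc$. Every number in $[0,\epsilon Nc]$ is the error of a modular function.*

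*Proof.* For the upper bound, let $\boldsymbol w=\boldsymbol w^\star(\epsilon)$, $\boldsymbol u=\boldsymbol w^\star(0)$ and $\boldsymbol v=(1-t)\boldsymbol w+t\boldsymbol u$ with $0<t<1$. The support of $\boldsymbol v_i$ contains the supports of $\boldsymbol w_i$ and $\boldsymbol u_i$. Summing over that support,

$$\begin{aligned}H(\boldsymbol v_i)&=(1-t)\sum_jw_{i,j}(-\log v_{i,j})+t\sum_ju_{i,j}(-\log v_{i,j})\\&\ge(1-t)H(\boldsymbol w_i)+t\big(H(\boldsymbol v_i)-c\big).\end{aligned}$$

The first sum is bounded by Equation (2.1). The second is bounded by Lemma 1, which says that $-\log v_{i,j}\ge H(\boldsymbol v_i)-c$. Rearranging gives $H(\boldsymbol w_i)-H(\boldsymbol v_i)\le tc/(1-t)$.

Using, in turn, the convexity of $f$, the optimality of $\boldsymbol w$ in Equation (3.1) and this estimate, we obtain

$$t\,E(F)\le f(\boldsymbol w)-f(\boldsymbol v)\le\epsilon\sum_i\big(H(\boldsymbol w_i)-H(\boldsymbol v_i)\big)\le\frac{t\,\epsilon Nc}{1-t}.$$

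Dividing by $t$ and letting $t\to0$ proves $E(F)\le\epsilon Nc$.

For the second statement, apply Claim 1 with $\boldsymbol q$ proportional to $(e^a,1,\dots,1)$, where $0\le a\le c+1$. The error in Equation (3.2) is continuous in $a$. It equals $0$ at $a=0$, and it equals $\epsilon Nc$ at $a=c+1$ by Lemma 1. It therefore takes every value in between. □
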